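\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bell}{\bm{\ell}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\br}{\bm{r}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Convergence and the Consensus Criterion
for Opinion Dynamics under Social Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}
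\maketitle

\begin{abstract}
In the interacting P\'olya urn model of social pressure, agents repeatedly declare one of two opinions, imitating their neighbors' past declarations with a fixed private bias. Tang, Adler, Ajorlou and Jadbabaie studied finite, connected, non-bipartite undirected networks in which some agent is biased. They proved that the time-averaged declarations almost surely approach the set of equilibria, and that two eigenvalues decide whether consensus occurs. We give a short, elementary proof of both results. A strong law of large numbers shows that the lower and upper limits of the process satisfy the equilibrium equation as inequalities, and a comparison of odds forces the two limits to agree. No Lyapunov function, stochastic approximation theorem or stopping time is used. Under the same assumptions, the proof gives almost sure convergence to a single deterministic point, which those authors left open. It also covers finite, strongly connected directed networks in which the product of the biases along some closed walk differs from one.
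\end{abstract}

\section{Introduction and Related Work}

What people say in public depends both on what they believe and on what they have heard others say. When the second influence is strong, a group may come to sound unanimous although its members disagree. Models of opinion dynamics that separate beliefs from declarations make it possible to ask exactly when this happens.

We consider the \emph{interacting P\'olya urn model} of Jadbabaie, Makur, Mossel and Salhab \cite{jadbabaie}, who analyzed it on the complete graph. Tang, Adler, Ajorlou and Jadbabaie \cite{tang} extended the analysis to weighted undirected networks and unequal biases. Assuming that the network is connected and not bipartite, and that some agent is biased, they proved that the process approaches the set of equilibria \cite[Theorem~3]{tang} and gave a spectral criterion for consensus \cite[Theorem~4]{tang}. To our knowledge, theirs is the only earlier proof in this generality. The results are applied in \cite{tang2} to the estimation of beliefs.

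Our argument draws on two older lines of work. The first is population genetics. The map that defines the equilibria of the model also describes migration followed by haploid selection in a subdivided population. For that deterministic iteration, uniqueness and global stability of the interior equilibrium go back to Karlin and Campbell \cite{karlin} and Campbell \cite{campbell}; see also \cite[Section~4.5]{burger}. Our two deterministic lemmas are a version of this theory, and we claim no priority for the uniqueness of the equilibrium. The method of sliding one vector until it touches another is standard for monotone concave maps \cite{krasnoselskii}. The second line is Ornstein's treatment of Friedman's urn, reported in \cite{freedman}, which bounds the upper limit of an urn proportion by means of L\'evy's conditional strong law \cite{dubins}. We use the same idea for all agents at once.

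\subsection{Contributions}

Our results hold on finite, strongly connected networks with a closed walk along which the biases do not multiply to $1$. This includes every network allowed by the assumptions of \cite{tang}.
\begin{enumerate}
\item We prove that the time-averaged declarations converge almost surely to one deterministic equilibrium, and we determine which one (Theorem~\ref{thm:main}).
\item We obtain the consensus criterion of \cite{tang}, including its critical case, as an immediate consequence (Theorem~\ref{thm:consensus}).
\end{enumerate}

\paragraph*{Behavior of the Declarations}
The convergence proof in \cite{tang} builds a Lyapunov function from the symmetric edge weights. It then applies a stochastic approximation theorem adapted from \cite{arthur}, which requires Taylor estimates and an analysis of repeated crossings. We replace all of this by the observation that the coordinatewise upper and lower limits of a sample path can be compared through one chain of inequalities. This also excludes the possibility, left open in \cite{tang}, that a path wanders along a continuum of equilibria.

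\paragraph*{Conditions for Consensus}
To exclude an unstable consensus, \cite{tang} uses a non-convergence theorem of Renlund \cite{renlund}. That theorem is proved with a sequence of stopping times, and applying it requires drift and variance bounds and a coupling. We replace these steps by a short induction along a fixed sample path. The separate spectral estimate in \cite{tang}, showing that the two consensus conditions are incompatible, is also no longer needed.

We use no lemma of \cite{tang}. Apart from calculus and Jensen's inequality, the only outside facts are the Perron--Frobenius theorem, the convergence of $L^2$-bounded martingales, and Kronecker's lemma. Each is stated below.

\section{Model Description}

\subsection{Graph Notation}

There are $n$ agents. Agent $i$ gives weight $a_{i,j}\ge0$ to agent $j$, and $\deg(i)=\sum_j a_{i,j}>0$. Self-loops are allowed. Let $\bW$ be the stochastic matrix with entries $w_{i,j}=a_{i,j}/\deg(i)$. If $w_{i,j}>0$, we call $(i,j)$ an edge and $j$ a \emph{neighbor} of $i$. The network is \emph{undirected} if $a_{i,j}=a_{j,i}$ for all $i,j$.

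Inequalities, lower limits and upper limits of vectors are taken coordinatewise. The constant vectors are written $\bzero$ and $\bone$, and $\lambda_{\max}(\cdot)$ denotes the spectral radius. We use the Perron--Frobenius theorem in the following form \cite{berman}: the spectral radius of an irreducible nonnegative matrix is an eigenvalue, with a right eigenvector whose entries are all positive.

\subsection{Inherent Beliefs and Declared Opinions}

Agent $i$ has a \emph{bias parameter} $\gamma_i>0$. Her inherent belief is $1$ if $\gamma_i>1$ and $0$ if $\gamma_i<1$. At each time $t\ge2$ she declares an opinion $\psi_{i,t}\in\{0,1\}$. Given fixed initial values $b_i\in(0,1)$, her time-averaged declaration is
\[
\beta_i(t)=\frac1t\Big(b_i+\sum_{s=2}^t\psi_{i,s}\Big),\qquad t\ge1 .
\]
For $\gamma>0$, $\mu\in[0,1]$ and $\bx\in[0,1]^n$, put
\[
f_\gamma(\mu)=\frac{\gamma\mu}{1+(\gamma-1)\mu},\qquad
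F_i(\bx)=f_{\gamma_i}\big((\bW\bx)_i\big).
\]
With $\cH_t$ the history up to time $t$, the declarations obey
\begin{equation}\label{eq:rule}
\bbP[\psi_{i,t+1}=1\mid\cH_t]=p_i(t),\qquad \bp(t)=F(\bbeta(t)).
\end{equation}
This is the model of \cite{tang}. We will not need the agents' declarations to be conditionally independent.

Let $\bGamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$. The Jacobians of $F$ at $\bzero$ and $\bone$ are
\[
\bJ_{\bzero}=\bGamma\bW,\qquad \bJ_{\bone}=\bGamma^{-1}\bW .
\]
We write $\lambda_0=\lambda_{\max}(\bJ_{\bzero})$ and $\lambda_1=\lambda_{\max}(\bJ_{\bone})$. The following assumption is in force in all lemmas and theorems.

\begin{assumption}\label{as}
The network is strongly connected, and some closed walk $i_1\to\cdots\to i_k\to i_1$ has $\gamma_{i_1}\cdots\gamma_{i_k}\ne1$.
\end{assumption}

In \cite{tang} the network is undirected, connected and not bipartite, and $\bGamma\ne\bm I$. These conditions imply Assumption~\ref{as}. Otherwise the walks $i\to j\to i$ would give $\gamma_i\gamma_j=1$ on every edge. Going around an odd cycle would then give $\gamma_i=1$ on that cycle, and connectivity would give $\bGamma=\bm I$.

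We fix a positive vector $\br$ with $\bJ_{\bzero}\br=\lambda_0\br$, and record three elementary facts.

\emph{Monotonicity.} Each $f_\gamma$ is a strictly increasing, continuous bijection of $[0,1]$, and is strictly concave if $\gamma>1$. In particular, $F$ is continuous and order preserving.

\emph{Odds.} Let $\omega(\mu)=\mu/(1-\mu)$, with $\omega(1)=\infty$. This function is strictly increasing and convex, and
\begin{equation}\label{eq:odds}
\omega(f_\gamma(\mu))=\gamma\,\omega(\mu).
\end{equation}
Hence the maps commute: $f_\gamma\circ f_c=f_{\gamma c}=f_c\circ f_\gamma$.

\emph{Symmetry.} Since $1-f_\gamma(\mu)=f_{1/\gamma}(1-\mu)$, the process $\bone-\bbeta(t)$ follows the same model with biases $1/\gamma_i$. This exchange of the two opinions preserves Assumption~\ref{as}, reverses the order on vectors, and swaps $\lambda_0$ with $\lambda_1$.

\section{Convergence Analysis}

We first study the equilibrium equation with equality relaxed to an inequality. We then show that the lower and upper limits of the random process solve these inequalities.

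\subsection{Equilibria of the Expected Dynamics}

\begin{definition}
A vector $\bx\in[0,1]^n$ is a \emph{subequilibrium} if $\bx\le F(\bx)$, a \emph{superequilibrium} if $F(\bx)\le\bx$, and an \emph{equilibrium} if it is both.
\end{definition}

The vectors $\bzero$ and $\bone$ are always equilibria. Exchanging the opinions turns subequilibria into superequilibria and conversely.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\bx\ne\bone$ be a subequilibrium and $\by\ne\bzero$ a superequilibrium. Then $x_i<1$ and $y_i>0$ for every $i$, and $\bx\le\by$.
\end{lemma}

\begin{proof}
If $x_i=1$, then $F_i(\bx)=1$, so $x_j=1$ at every neighbor $j$ of $i$. Connectivity would then give $\bx=\bone$. Thus all $x_i<1$, and by symmetry all $y_i>0$. The number
\[
c=\max_i\ \omega(x_i)/\omega(y_i)
\]
is therefore finite, where the ratio is $0$ if $y_i=1$. We must show that $c\le1$.

Suppose $c>1$. By \eqref{eq:odds}, $x_j\le f_c(y_j)$ for all $j$, with equality on a nonempty set $K$. For $i\in K$, concavity of $f_c$ and commutation give
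\begin{align}
x_i&\le f_{\gamma_i}\Big(\sum\nolimits_j w_{i,j}x_j\Big)\nonumber\\
&\le f_{\gamma_i}\Big(\sum\nolimits_j w_{i,j}f_c(y_j)\Big)\label{eq:touch}\\
&\le f_{\gamma_i}\Big(f_c\Big(\sum\nolimits_j w_{i,j}y_j\Big)\Big)\label{eq:jensen}\\
&=f_c(F_i(\by))\le f_c(y_i)=x_i .\label{eq:super}
\end{align}
So every step is an equality. Equality in \eqref{eq:touch} puts all neighbors of $i$ in $K$, so $K$ contains every agent. In particular all $y_i<1$, because $f_c(y_i)=x_i<1$.

By strict concavity, equality in \eqref{eq:jensen} means that $y_j=(\bW\by)_i$ for every neighbor $j$ of $i$. Equality in \eqref{eq:super} then gives $y_i=f_{\gamma_i}(y_j)$. Thus
\[
\omega(y_i)=\gamma_i\,\omega(y_j)\quad\text{on every edge }(i,j),
\]
and these odds are positive and finite. Multiplying along any closed walk shows that the product of its biases is $1$, contrary to Assumption~\ref{as}.
\end{proof}

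The convexity step in the next lemma is essentially the one used in the proof of \cite[Theorem~4]{tang}.

\begin{lemma}\label{lem:subcritical}
If $\lambda_0\le1$, then $\bzero$ and $\bone$ are the only subequilibria, and $\lambda_1>1$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, define $\by^\varepsilon\in(0,1)^n$ by $\omega(y^\varepsilon_i)=\varepsilon r_i$. By \eqref{eq:odds} and convexity of $\omega$,
\[
\omega(F_i(\by^\varepsilon))\le\gamma_i\sum\nolimits_j w_{i,j}\,\varepsilon r_j
=\lambda_0\,\varepsilon r_i\le\omega(y^\varepsilon_i),
\]
so $\by^\varepsilon$ is a superequilibrium. By Lemma~\ref{lem:compare}, a subequilibrium other than $\bone$ lies below every $\by^\varepsilon$. Letting $\varepsilon\to0$ shows that it is $\bzero$.

If also $\lambda_1\le1$, the same construction with the opinions exchanged would produce a subequilibrium in $(0,1)^n$. We have just shown that there is none.
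\end{proof}

\subsection{A Tool from Martingale Theory}

Replacing each declaration in $\bbeta(t)$ by its conditional probability gives the running average
\[
\bar{\bp}(t)=\frac1t\Big(\bb+\sum_{s=1}^{t-1}\bp(s)\Big).
\]
All the probability we need is contained in the next lemma, a case of L\'evy's conditional strong law \cite{dubins}. We include its standard proof, which uses two facts from \cite[Chapter~12]{williams}. First, a martingale bounded in $L^2$ converges almost surely. Second, if $0<S_t\uparrow\infty$ and $\sum_t z_t/S_t$ converges, then $S_t^{-1}\sum_{s\le t}z_s\to0$ (Kronecker's lemma).

\begin{lemma}\label{lem:levy}
Almost surely, $\beta_i(t)/\bar p_i(t)\to1$ for every $i$.
\end{lemma}

\begin{proof}
Fix $i$ and let $S_t=t\,\bar p_i(t)$, so that $S_1=b_i$ and $S_{t+1}-S_t=p_i(t)$. Since $\bbeta(t)\ge\bb/t$, we have $p_i(t)\ge\kappa/t$ for a constant $\kappa>0$. Hence $S_t\uparrow\infty$.

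As $S_{t+1}$ is $\cH_t$-measurable, the variables
\[
\frac{\psi_{i,t+1}-p_i(t)}{S_{t+1}},\qquad t\ge1,
\]
are martingale differences. Their conditional variances are at most
\[
\frac{p_i(t)}{S_{t+1}^2}\le\frac1{S_t}-\frac1{S_{t+1}},
\]
and these bounds sum to $1/b_i$. The martingale is therefore bounded in $L^2$ and converges almost surely. By Kronecker's lemma,
\[
\frac{\beta_i(t)}{\bar p_i(t)}-1
=\frac1{S_t}\sum_{s=1}^{t-1}\big(\psi_{i,s+1}-p_i(s)\big)\to0 .\qedhere
\]
\end{proof}

\subsection{Limits on General Networks}

Define the random vectors
\[
\bell=\liminf_{t\to\infty}\bbeta(t),\qquad \bu=\limsup_{t\to\infty}\bbeta(t).
\]

\begin{lemma}\label{lem:limits}
The following hold almost surely.
\begin{enumerate}
\item[(i)] $\bell$ is a superequilibrium, and $\bell\ne\bzero$ if $\lambda_0>1$.
\item[(ii)] $\bu$ is a subequilibrium, and $\bu\ne\bone$ if $\lambda_1>1$.
\end{enumerate}
\end{lemma}

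\begin{proof}
By symmetry it suffices to prove (i). Fix a sample path on which Lemma~\ref{lem:levy} holds. The constants chosen below may depend on this path. We have
\[
\bell=\liminf_{t\to\infty}\bar{\bp}(t)\ge\liminf_{t\to\infty}F(\bbeta(t))\ge F(\bell).
\]
The first inequality holds because $\bar{\bp}$ is a running average of the vectors $F(\bbeta(t))$. The second holds because $F$ is continuous and order preserving.

Now let $\lambda_0>1$. Choose $\theta\in(1/\lambda_0,1)$, and then $T$ such that $\bbeta(t)\ge\theta\,\bar{\bp}(t)$ for all $t\ge T$. As $\varepsilon\downarrow0$,
\[
F(\theta\varepsilon\br)/\varepsilon\to\theta\bJ_{\bzero}\br=\theta\lambda_0\br ,
\]
and this limit exceeds $\br$ in every coordinate. Since $\bar{\bp}(T)$ has positive entries, we can fix $\varepsilon>0$ so small that
\[
F(\theta\varepsilon\br)\ge\varepsilon\br
\qquad\text{and}\qquad
\bar{\bp}(T)\ge\varepsilon\br .
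\]
If $t\ge T$ and $\bar{\bp}(t)\ge\varepsilon\br$, then $\bbeta(t)\ge\theta\varepsilon\br$, so $\bp(t)\ge\varepsilon\br$. Consequently
\[
\bar{\bp}(t+1)=\frac{t\,\bar{\bp}(t)+\bp(t)}{t+1}\ge\varepsilon\br .
\]
By induction this bound holds for all $t\ge T$, and so $\bell\ge\varepsilon\br$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, the time-averaged declarations $\bbeta(t)$ and the declaration probabilities $\bp(t)$ converge almost surely to the same deterministic equilibrium $\bbeta^*$. Exactly one of the following cases occurs.
\begin{enumerate}
\item[(a)] $\lambda_0\le1<\lambda_1$, and $\bbeta^*=\bzero$.
\item[(b)] $\lambda_1\le1<\lambda_0$, and $\bbeta^*=\bone$.
\item[(c)] $\lambda_0>1$ and $\lambda_1>1$. Then $\bbeta^*\in(0,1)^n$, and it is the only equilibrium other than $\bzero$ and $\bone$.
\end{enumerate}
\end{theorem}

\begin{proof}
The three cases are exhaustive by Lemma~\ref{lem:subcritical}. We work on the almost sure event of Lemma~\ref{lem:limits}.

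In case (a), $\bu$ is a subequilibrium other than $\bone$, so $\bu=\bzero$ by Lemma~\ref{lem:subcritical}. Case (b) is symmetric.

In case (c), $\bu\ne\bone$ is a subequilibrium and $\bell\ne\bzero$ is a superequilibrium. Lemma~\ref{lem:compare} gives $\bu\le\bell$. Hence $\bbeta(t)$ converges, and its limit $\bu=\bell$ is an equilibrium, which lies in $(0,1)^n$ by the same lemma. Given two equilibria other than $\bzero$ and $\bone$, Lemma~\ref{lem:compare} places each below the other. The limit is thus unique and does not depend on the sample path.

In all cases, $\bp(t)=F(\bbeta(t))\to F(\bbeta^*)=\bbeta^*$.
\end{proof}

In particular, the distance from $\bbeta(t)$ to the set of equilibria tends to zero almost surely, which is \cite[Theorem~3]{tang}.

\section{Convergence to Consensus}

Following \cite{tang}, we say that the agents \emph{approach consensus} if $\bbeta(t)$ tends to $\bzero$ or to $\bone$. The next statement contains \cite[Theorem~4]{tang}.

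\begin{theorem}\label{thm:consensus}
Under Assumption~\ref{as}, for $\bx\in\{\bzero,\bone\}$,
\[
\bbP[\bbeta(t)\to\bx]=
\begin{cases}
1&\text{if }\lambda_{\max}(\bJ_{\bx})\le1,\\
0&\text{if }\lambda_{\max}(\bJ_{\bx})>1.
\end{cases}
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, the almost sure limit $\bbeta^*$ equals $\bzero$ exactly when $\lambda_0\le1$, and equals $\bone$ exactly when $\lambda_1\le1$.
\end{proof}

The closed-walk condition cannot be dropped. Suppose the network is strongly connected and the biases multiply to $1$ along every closed walk. Let $\rho_i$ be the product of the biases along a walk from $i$ to agent $1$, omitting the last vertex. This product does not depend on the walk, and $\rho_i=\gamma_i\rho_j$ on every edge $(i,j)$. The positive vectors $(\rho_i)$ and $(1/\rho_i)$ are then fixed by $\bJ_{\bzero}$ and $\bJ_{\bone}$ respectively, so $\lambda_0=\lambda_1=1$. The criterion would assign probability one to two disjoint events.

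\section{Conclusion}

Under Assumption~\ref{as}, both the convergence theorem and the consensus criterion of \cite{tang} follow from L\'evy's strong law and a comparison of odds. The strong law controls the ratio of actual to expected declarations, so it remains informative near consensus. The comparison needs no symmetry of the weights, so directed networks require no extra work.

The comparison does rely on the form of the response functions $f_\gamma$. It therefore does not replace the auxiliary Lyapunov construction of \cite[Theorem~2]{tang} as a tool for other monotone responses on undirected networks. We also give no rate of convergence. A quantitative form of Lemma~\ref{lem:compare} would be a natural route to rates on directed networks.

\end{document}
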